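# Cost-Driven Representation Learning beyond Linear Quadratic Gaussian Control: The State Is Not Enough, but the Filter Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-driven representation learning compresses the observed history into a state that predicts future costs, fits a model to the encoded trajectories, and plans in that model. Tian, Zhang, Tedrake and Sra proved that this solves linear quadratic Gaussian (LQG) control. We determine what happens for general partially observable systems with $S$ hidden states, under the counterpart of their cost observability assumption.

First, the approach fails even when the representation is perfect. Given the exact belief state, the true dynamics and costs, and the hidden states during training, a learner that works from encoded trajectories needs $2^{\Omega(S)}$ episodes on a family that observation prediction solves with $O(S)$. Second, costs do suffice when they are used to learn the recursive filter. Given a class $\Psi$ containing the filter's single-frame encoder, our algorithm finds a near-optimal history-dependent policy with a number of episodes polynomial in the latent parameters and $\log|\Psi|$. It never predicts an observation, and it tolerates exogenous distractors with arbitrary dependence over time. We also prove exponential lower bounds for all algorithms if the encoder class is replaced by the exact history-based representation, or if the observations can display past actions.

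## 1 Introduction

We ask which representation of its observations an agent should learn in order to control an unknown, partially observable system. One approach trains a latent model to reconstruct observations (Hafner et al., 2019), and so pays for modeling every moving background. Another trains it to predict task quantities, such as costs, and its own next state (Schrittwieser et al., 2020; Subramanian et al., 2022; Ni et al., 2024).

The second approach rests on a classical fact. The posterior of the hidden state given the history, called the *belief*, is a Markov state from which one can act optimally (Åström, 1965). It seems to follow that the observations can be discarded once a representation has captured the belief.

Tian et al. (2022, 2026) made this reasoning rigorous for LQG control. They regress multi-step costs on the history, identify a latent model from the encoded trajectories, and plan in it. As a main limitation, they note that their representation is a function of the whole history rather than a recursive filter. LQG was their test case for a broader question:

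> *Does cost-driven representation learning solve partially observable control in general?*

We answer it for partially observable Markov decision processes (POMDPs) with $S$ hidden states and arbitrary observations. The answer turns on exactly that limitation.

- **The state is not enough (Theorem 1).** With a perfect history-based representation, every method of completing the last two steps needs $2^{\Omega(S)}$ episodes. With a distractor present, the same bound holds even for learners that keep the raw data.
- **The filter is enough (Theorem 2).** If the learner has a class containing the filter's single-frame encoder, polynomially many episodes suffice. Encoders are trained only by regression onto cost features. The bound does not depend on the observation space or the distractor process, and no limit is placed on the memory of the optimal policy.

The closest earlier lower bounds concern fully observed problems. Du et al. (2020) show that features which approximate value functions well can be insufficient for learning. Sun et al. (2019) exponentially separate model-based learners from learners that see states only through a class of value functions. In Theorem 1 the representation is exact, Markov and optimal for every task, and the latent dynamics are known.

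Earlier upper bounds cover POMDPs whose states are revealed by observations (Jin et al., 2020; Liu et al., 2022, 2023) or in hindsight (Lee et al., 2023). They scale with the number of observations or with the size of a class of generative observation models. Other results rely on short memory or decodability (Uehara et al., 2022a; Guo et al., 2023; Cai et al., 2024). In these frameworks a temporally correlated distractor must be counted in the hidden state. Guarantees that avoid this typically assume that one frame determines the state, together with near-deterministic dynamics (Efroni et al., 2022) or a simulator with resets (Mhammedi et al., 2024). To our knowledge, Theorem 2 is the first polynomial guarantee that allows stochastic dynamics, lasting uncertainty about the state, and arbitrary exogenous distractors together.

**Challenges and techniques.** A Bayes update erases what a frame says about states that the current belief excludes. That information is useless for acting now, but it tells the learner what would have happened under other beliefs. Our lower bound hides a linear code in exactly this information. It checks the agent's answer at a hidden random coordinate, in the manner of Papadimitriou and Tsitsiklis (1987).

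The upper bound recovers the erased information by predicting costs from a single frame, with the history deliberately withheld. This is related to the use of frame posteriors as scaled likelihoods in speech recognition (Bourlard and Morgan, 1994). The difficulty is that a learned policy leaks the distractor into the state, which misspecifies this regression. We control the leak with a second regression, on histories, that is well specified under every policy.

We also use observable operators (Jaeger, 2000), instrumental regression (Hefny et al., 2015), forward training (Ross and Bagnell, 2010; Mhammedi et al., 2020), sampled Bellman operators (Rust, 1997), and optimism at the initial state (Uehara et al., 2022b).

**Implications.** Sufficiency for control is too weak a target for representation learning. The belief and the single-frame likelihood have the same dimension and can be learned from the same costs, yet they lead to exponentially different sample complexities.

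**Notation.** We write $\Delta_S$ for the probability simplex, $\delta_x$ for a basis vector, and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $F^\dagger$ is the pseudoinverse. The map $\Pi$ projects onto the unit ball, in Frobenius norm for matrices. Let $\mathrm{Bayes}(q,\psi)=q\odot\psi/\langle q,\psi\rangle$, with value $q$ if the denominator vanishes. Let $\mathrm{sm}(a)$ be the distribution proportional to $(e^{-a_u})_u$. A function $V$ is *$a$-regular* if it is $a$-Lipschitz and $V(sz)=sV(z)$ for $s\ge0$. Constants in $O(\cdot)$ are absolute, and $\widetilde O$ also hides logarithms. Spaces are standard Borel, and ties are broken by fixed measurable rules.

## 2 Problem setup

The system has hidden states $x_t\in[S]$, actions $u_t\in[A]$ and costs $c_t\in[0,1]$ for $0\le t\le T$:
$$
x_{t+1}\sim P_{t,u_t}\delta_{x_t},\qquad o_t\sim O_t(\cdot\mid x_t),\qquad c_t\sim C_t(\cdot\mid x_t,u_t),\qquad y_t=R_t(o_t,\xi_t).
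$$
The matrices $P_{t,u}$ are column stochastic, and each draw uses fresh randomness. The observation, or *frame*, $y_t$ mixes a noisy signal $o_t$ with a distractor $\xi_t$. All these laws and maps are unknown. Step $0$ only lets us treat the initial law as a transition: $x_0=1$, $c_0=0$, and nothing is observed.

A policy maps the history $h_t=(y_{1:t},u_{0:t-1})$ to a distribution over actions. Its cost is $J(\pi)=\mathbb E^\pi\sum_t c_t$, and $J^*=\inf_\pi J(\pi)$. As in Tian et al. (2022), the learner sees costs during training, but the returned policy does not.

**Assumption 1 (Exogenous distractors).** The sequence $\xi_{1:T}$ is independent of all other sources of randomness, and its joint law is arbitrary. The signal $o_t$ is a function of $y_t$.

The signal need not determine the state, and may carry no information about it. Let $\lambda_t=\sum_xO_t(\cdot\mid x)$, and let $\ell_t(o)\in\Delta_S$ list the densities of $O_t(\cdot\mid x)$ with respect to $\lambda_t$. The *single-frame encoder* $\psi_t^*(y_t):=\ell_t(o_t)$ is the posterior from one frame under a uniform prior. The recursive filter is
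$$
b_0=\delta_1,\qquad b_{t+1}=\mathrm{Bayes}\big(P_{t,u_t}b_t,\ \psi^*_{t+1}(y_{t+1})\big).\tag{2.1}
$$

**Assumption 2 (Encoder class).** The learner has a finite class $\Psi$ of sequences of maps from frames to $\Delta_S$, and $(\psi^*_t)_{t=1}^T\in\Psi$.

A *probe* at step $t$ is a known distribution over open-loop action sequences $u_{t:T}$, together with a known feature $f_t=f_t(u_{t:T},c_{t:T})$ in the unit ball of $\mathbb R^d$. Let $F_t\in\mathbb R^{d\times S}$ have columns $\mathbb E[f_t\mid x_t=x]$ under the probe.

**Assumption 3 (Cost observability).** For $1\le t\le T$, the learner has a probe for which the $S$th singular value of $F_t$ is at least a known $\alpha\in(0,1]$.

For example, the probe may repeat a fixed action while $f_t$ lists the next few costs. Then $F_t^\top F_t$ plays the role of the cost observability Gram matrix of Tian et al. (2022). The feature may also list indicators of cost values. Some assumption of this kind is necessary, because a combination lock without observations has $|\Psi|=1$ and is exponentially hard (Krishnamurthy et al., 2016).

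### 2.1 Latent model of a cost-observable system

We first normalize the probes. Toss a fair coin. On heads, run the probe and report $(f_t,0)\in\mathbb R^{d+A}$. On tails, take a uniform action and report $(0,c_t\delta_{u_t})$. This replaces $(d,\alpha)$ by $(d+A,\alpha/2)$, and we keep the old names. Put $F_0=[I_S;0]$. Now $d\ge\max(S,A)$, and there are known vectors $r_u$ of norm $2A$ with
$$\mathbb E[c_t\mid x_t=x,u_t=u]=\langle r_u,F_t\delta_x\rangle .$$

Define the latent state, its operators, and the associated backup by
$$
z_t=F_tb_t,\qquad W_{t,u}(o)=F_{t+1}\,\mathrm{diag}(\ell_{t+1}(o))\,P_{t,u}F_t^\dagger,\qquad \mathcal P_{t,u}V(z)=\int V(W_{t,u}(o)z)\,\lambda_{t+1}(do).
$$
For all $z\in\mathbb R^d$, set $Q_T^*(z,u)=\langle r_u,z\rangle$ and
$$
Q_t^*(z,u)=\langle r_u,z\rangle+\mathcal P_{t,u}V^*_{t+1}(z)\quad(t<T),\qquad V_t^*=\min_uQ^*_t(\cdot,u).\tag{2.2}
$$

**Proposition 1.** *Let $\mathcal F_t$ be generated by $(\xi_{1:T},o_{1:t},u_{0:t})$. Under any policy, $x_t$ has law $b_t$ given $\mathcal F_t$, and for regular $V$,*
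$$
\mathbb E[c_t\mid\mathcal F_t]=\langle r_{u_t},z_t\rangle,\qquad \mathbb E[V(z_{t+1})\mid\mathcal F_t]=\mathcal P_{t,u_t}V(z_t).
$$
*If the probe starts at step $t$, then $\mathbb E[f_t\mid h_t]=z_t$. Moreover, $J^*=V_0^*(z_0)$.*

*Proof.* Given $\xi_{1:T}$, any policy is a policy for the POMDP with observations $o_t$. Bayes' rule gives the law of $x_t$, and hence the claims on $c_t$ and $f_t$.

Given $\mathcal F_t$, the next signal has density $s(o)=\langle P_{t,u_t}b_t,\ell_{t+1}(o)\rangle$. When it equals $o$, we have $s(o)z_{t+1}=W_{t,u_t}(o)z_t$. Homogeneity gives the claim on $V$.

Finally, telescoping yields $J(\pi)-V_0^*(z_0)=\sum_t\mathbb E^\pi[Q^*_t(z_t,u_t)-V_t^*(z_t)]$. This is nonnegative and vanishes for the greedy policy. ∎

Call $F\in\mathbb R^{d\times S}$ *admissible* if its columns lie in the unit ball and its $S$th singular value is at least $\alpha/2$. With $\kappa:=2\sqrt S/\alpha\ge2$, such a matrix satisfies
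$$
F^\dagger F=I,\qquad \|Fv\|\le\|v\|_1,\qquad\|F^\dagger z\|_1\le\kappa\|z\|.\tag{2.3}
$$
A *latent model* consists of admissible $\hat F_0,\dots,\hat F_T$ and nonnegative $S\times S$ matrices $D_{t,u,i}$, $i\le n$, such that $\sum_iD_{t,u,i}$ has column sums at most one. It is a POMDP with $S$ states and $n$ observation symbols, which may terminate early. Its operators and backup are
$$
\hat W_{t,u,i}=\hat F_{t+1}D_{t,u,i}\hat F_t^\dagger,\qquad \hat{\mathcal P}_{t,u}V(z)=\sum_iV(\hat W_{t,u,i}z).
$$

**Lemma 1.** *If $V$ is $a$-regular, then $\mathcal P_{t,u}V$ and $\hat{\mathcal P}_{t,u}V$ are $\kappa a$-regular. If (2.2) is run with either backup and any $a$-regular stage costs, all resulting functions are $2\kappa Ta$-regular. In particular, $V^*_t$ is $4\kappa TA$-regular.*

*Proof.* Homogeneity is clear. We have
$$\int\|\mathrm{diag}(\ell_{t+1}(o))P_{t,u}v\|_1\,\lambda_{t+1}(do)\le\|v\|_1,\qquad \sum_i\|D_{t,u,i}v\|_1\le\|v\|_1 .$$
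With (2.3), this gives the first claim. Since $F_t^\dagger F_t=I$, backward induction shows that $v\mapsto V_t(F_tv)$ is $(T-t+1)a$-Lipschitz in $\|\cdot\|_1$. The same holds with $\hat F_t$ in a latent model. One more backup and (2.3) give the constant $a+\kappa Ta\le2\kappa Ta$ on all of $\mathbb R^d$. ∎

## 3 Methodology: Cost-driven filter learning

Let $n$ be a batch size. We use three finite grids.

- $\mathcal Q$ consists of the distributions proportional to a vector in $\{1,\dots,n+1\}^S$. For $q\in\Delta_S$, taking $\tilde q\propto\lfloor nq\rfloor+1$ gives $q\le(1+S/n)\tilde q$.
- $\mathbb F$ consists of the admissible matrices with columns in a minimal $1/n$-net of the unit ball. If $n\ge\kappa$, some $\tilde F_t\in\mathbb F$ satisfies $\|(\tilde F_t-F_t)v\|\le\|v\|_1/n$ for all $v$.
- $\mathbb L_k$ is a minimal $1/n$-net of the linear maps $\mathbb R^d\to(\mathbb R^{d\times kd},\|\cdot\|_F)$ of operator norm at most $\kappa$.

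The *history class* $\Phi_t$ consists of the maps $h_t\mapsto Fb$, where $F\in\mathbb F$ and $b$ is computed by (2.1) from some $\psi\in\Psi$ and transition matrices with columns in $\mathcal Q$. The *frame class* $\mathcal Z_t$ consists of the maps $y\mapsto F\,\mathrm{Bayes}(q,\psi_t(y))$ with $F\in\mathbb F$, $q\in\mathcal Q$ and $\psi\in\Psi$.

**Algorithm 1: Cost-driven filter learning.** The inputs are $n$ and an accuracy $\rho\in(0,1)$. Set $\beta=20\kappa^2TA$ and $L=44\kappa^3T^2A$. For rounds $k=0,1,\dots$:

1. For $t<T$, collect the moment matrices from earlier rounds in $\hat M_t=[\hat M_t^1,\dots,\hat M_t^k]\in\mathbb R^{d\times kd}$, and set
$$\Lambda_t=(\rho^2I+\hat M_t\hat M_t^\top)^{-1/2},\qquad\omega_t(z)=\rho\|\Lambda_tz\|,\qquad g_t^{k+1}(z)=\Pi(\Lambda_tz).$$
2. Obtain a latent model from Algorithm 2. If $k=0$, use zero operators.
3. Plan with the bonus $\omega_t$. Set $\hat Q_T=Q_T^*$, $\hat V_t=\min_u\hat Q_t(\cdot,u)$, and
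$$\hat Q_t(z,u)=\langle r_u,z\rangle-\beta\omega_t(z)+\hat{\mathcal P}_{t,u}\hat V_{t+1}(z).$$
4. Build $\pi^{k+1}$ forward in time. Its rule at step $t$ is
$$u_t\sim\mathrm{sm}\big(\hat Q_t(\hat z_t,\cdot)/(L\rho)\big),\qquad\hat z_t=\hat\phi^{k+1}_t(h_t).$$
Here $\hat\phi_0^{k+1}=z_0$. For $t\ge1$, $\hat\phi_t^{k+1}\in\Phi_t$ is the least-squares predictor of $f_t$ on $n$ episodes that follow the earlier rules and then probe from step $t$.
5. Run $\pi^{k+1}$ for $n$ episodes, and let $\hat M_t^{k+1}$ be the average of $\hat z_t\,g_t^{k+1}(\hat z_t)^\top$. If $\|\Lambda_t\hat M_t^{k+1}\|_F\le1$ for all $t<T$, return $\pi^{k+1}$.

The bonus is $1$-regular, so by Lemma 1 every $\hat Q_t(\cdot,u)$ and $\hat V_t$ is $L$-regular.

### 3.1 Identifying the latent model

A *$(t,u)$-sample* draws $j$ uniformly from $[k]$, follows $\pi^j$ before step $t$, plays $u$, and probes from step $t+1$. It records
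$$y=y_{t+1},\qquad f=f_{t+1},\qquad\hat g=\delta_j\otimes g_t^j(\hat\phi_t^j(h_t))\in\mathbb R^{kd}.$$

**Algorithm 2: Latent model identification.** For each $t<T$ and $u$, draw three independent batches of $n$ such samples and perform steps 1–3.

1. On the first batch, let $\hat\zeta\in\mathcal Z_{t+1}$ be the least-squares predictor of $f$ from $y$.
2. On the second, let $\hat{\mathcal T}\in\mathbb L_k$ minimize $\sum\|\Pi(\mathcal T\hat\zeta(y))-f\hat g^\top\|_F^2$. Set $\hat G(y)=k\,\Pi(\hat{\mathcal T}\hat\zeta(y))$.
3. Let $y^{(1)},\dots,y^{(n)}$ be the frames of the third. For each pair $\hat F_t,\hat F_{t+1}\in\mathbb F$, choose $(D_{t,u,i})_i$ to minimize
$$\mathrm{fit}_{t,u}=\max_{\|w\|\le1}\sum_{i=1}^n\Big\|\hat W_{t,u,i}\hat M_tw-\tfrac1n\hat G(y^{(i)})w\Big\|.$$

Each sequence in $\mathbb F^{T+1}$ now specifies a *candidate* latent model. Return the candidate that minimizes $\max_{t,u}\mathrm{fit}_{t,u}$.

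**Why withhold the history?** A history-based prediction multiplies the likelihood by the current belief, which erases the entries outside its support. Step 1 multiplies it by the pooled state distribution instead, and so keeps an entry for every state that an earlier policy reaches. Stored frames can then be replayed against beliefs that never occurred.

**Why a randomized policy?** The estimate $\hat z_t$ depends slightly on the distractor. A greedy rule could amplify this into a strong correlation between state and distractor. The smooth rule keeps the effect proportional to the error of $\hat z_t$. That error is small whether or not the latent model is accurate, so errors do not compound across steps or rounds.

## 4 Theoretical guarantees and proofs

**Theorem 1 (The state is not enough).** *Let $m\ge1$. For each setting below there is a family of systems with $S=24m$, $A=2$ and $T=5m+1$, known to the learner. Its members share the transition matrices, the cost distributions and the map $h_t\mapsto b_t$. Every cost identifies the current state, so Assumption 3 holds with $\alpha=1$.*

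*(a) There is no distractor, and Assumption 2 holds with $|\Psi|=1$. During training the learner receives $b_t$ in place of $y_t$.*

*(b) Assumption 1 holds, and the learner is unrestricted.*

*(c) Assumption 2 holds with $\log_2|\Psi|\le S$, and Assumption 1 holds, but $R_t$ may also depend on past actions. The learner is unrestricted.*

*In each setting, any learner that uses $N$ adaptively chosen episodes, with $N+1\le\frac1{10}(32/27)^m$, returns a policy with $\mathbb E[J(\hat\pi)]-J^*\ge1/50$ on some member.*

*For the family in (a), maximum likelihood on the raw observations finds an optimal policy with probability at least $1-p$ from $\lceil3m+\log_2(1/p)\rceil$ episodes.*

**Theorem 2 (The filter is enough).** *Under Assumptions 1–3, for any $\varepsilon,p\in(0,1/2)$, Algorithm 1 with suitable $\rho$ and $n$ uses at most*
$$\widetilde O\big(\mathrm{poly}(S,A,T,d,1/\alpha)\;\varepsilon^{-4}\log(|\Psi|/p)\big)$$
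*episodes. With probability at least $1-p$, it returns a policy with $J(\hat\pi)-J^*\le\varepsilon$.*

Part (a) covers every representation that is a function of the belief. This includes the optimal predictor of open-loop costs over any number of steps. LQG escapes the bound because the law of its innovations does not depend on the history (Tian et al., 2022, Proposition 1), so transitions seen at one latent state describe all others.

Parts (b) and (c) mark the limits of Theorem 2. The encoder class cannot be replaced by exact knowledge of the history-based representation, and the distractor cannot be allowed to depend on the actions.

We prove Theorem 1 in §4.1–4.2 and Theorem 2 in §4.3–4.6.

### 4.1 A code hidden in the sensor

**Lemma 2.** *There is $\mathsf G\in\mathbb F_2^{3m\times2m}$ with nonzero rows and column span $\mathcal C$ such that:*

*(i) a uniformly random subset of the rows is linearly dependent with probability at most $2(27/32)^m$;*

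*(ii) a uniform vector in $\mathbb F_2^{3m}$ has expected relative Hamming distance at least $0.06$ from $\mathcal C$.*

*Proof.* Draw the rows independently and uniformly among nonzero vectors. A nonempty set $I$ of rows sums to zero with probability at most $1/(4^m-1)$, and lies in the random subset with probability $2^{-|I|}$. Summing over $I$ gives at most $(3/2)^{3m}/(4^m-1)\le2(27/32)^m$. Hence some $\mathsf G$ satisfies (i).

For (ii), write a uniform vector as a nearest codeword plus an error, whose expected relative weight we call $\gamma$. Subadditivity and concavity of entropy give $3m\le2m+3m\,h(\gamma)$, where $h$ is the binary entropy. Thus $h(\gamma)\ge1/3>h(0.06)$. ∎

**States and transitions.** A state is $(i,j,\sigma,a)\in[3m]\times\mathbb F_2^3$. The first state is $x_1=(i,0,\sigma,0)$ with $i$ and $\sigma$ independent and uniform. Each action $u_t\in\mathbb F_2$, $t\ge1$, is stored in $a$. In addition:

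- at steps $t\le3m$, it sets $j\leftarrow u_t$ if $i=t$;
- at steps $t=3m+l$ with $1\le l\le2m$, it sets $\sigma\leftarrow\sigma+\mathsf G_{il}u_t$.

We call $s=(u_1,\dots,u_{3m})$ the *selection* and the next $2m$ actions the *message*.

**Costs.** Number the states $1,\dots,S$. With a fair random sign, let
$$c_t=\tfrac14\pm\tfrac{x_t}{5S}+\tfrac12\mathbf 1\{t=T,\ \sigma=1\}.$$
Each cost identifies $x_t$, and $J(\pi)=T/4+\Pr^\pi(\sigma_T=1)/2$.

**Signals.** The signal always shows $a$. At step $t^*=3m+1$ it also shows a table $\mathsf B\in\mathbb F_2^{3m\times2}$. Write $\mathsf B[s]=(\mathsf B_{i,s_i})_i$. The only unknown is $\theta\in\mathbb F_2^{3m}$, which defines the subspace
$$\mathcal B_\theta=\{\mathsf B:\mathsf B[\theta]\in\mathcal C\}.$$
In state $(i,j,\sigma,a)$, the table is uniform on $\{\mathsf B\in\mathcal B_\theta:\mathsf B_{ij}=\sigma\}$. This set is exactly half of $\mathcal B_\theta$, because the rows of $\mathsf G$ are nonzero.

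The likelihood of a table is therefore proportional to $\mathbf 1\{\mathsf B_{ij}=\sigma\}$, so $\psi^*$ does not depend on $\theta$. With $v=\mathsf B[s]$, the belief at $t^*$ is uniform on the states $(i,s_i,v_i,s_{3m})$, $i\in[3m]$. Every belief in the episode is a fixed function of $v$ and the actions.

The final bit is $\sigma_T=v_i+(\mathsf G\cdot\text{message})_i$. Selecting $s=\theta$ makes $v$ a codeword, and sending a corresponding message gives $\sigma_T=0$. Hence $J^*=T/4$.

Say that $s$ *hits* $\theta$ if the rows of $\mathsf G$ indexed by $\{i:s_i=\theta_i\}$ are linearly dependent. If $s$ does not hit, then $\mathsf B\mapsto\mathsf B[s]$ maps $\mathcal B_\theta$ onto $\mathbb F_2^{3m}$. Consequently,
$$
\text{given }(i,\sigma,s)\text{ with no hit, }v\text{ is uniform subject to }v_i=\sigma.\tag{4.1}
$$

### 4.2 Proof of Theorem 1

We first specify the frames. In each setting, they tell the learner nothing about the table beyond $v$.

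*Setting (a).* Take $y_t=o_t$. The learner sees the table only through $v$.

*Setting (b).* The distractor is a uniform tag $\xi\in\mathbb F_2^m$, constant during the episode. A member of the family is $\theta$ together with a key function $\mathsf K:\mathbb F_2^m\to\mathbb F_2^{3m\times2}$. Every frame shows $(\xi,a)$. For $1\le t\le3m$, frame $t+1$ also shows $\mathsf K(\xi)_{t,a}=\mathsf K(\xi)_{t,s_t}$. Frame $t^*$ further shows $\mathsf B+\mathsf K(\xi)$.

For each member, the frame determines the signal, so Assumption 1 holds. The history determines $v$, and hence the belief, by the same rule for all members.

Draw $\mathsf K$ uniformly. If the tag is new, the unselected keys are uniform and independent of the table and of everything else revealed. The unselected entries of the masked table are then fresh uniform bits.

*Setting (c).* Let $\mathsf Z=\{\mathsf B\in\mathcal B_\theta:\mathsf B[s]=0\}$, and fix a linear projection $\mathrm{pr}$ of all tables onto $\mathsf Z$. With $\xi$ a uniform table, frame $t^*$ is
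$$\big(s,\ v,\ \mathrm{pr}(\mathsf B)+\xi-\mathrm{pr}(\xi)\big).$$
The other frames are the signals.

Given $(i,\sigma,s,v)$, the table is uniform on a coset of $\mathsf Z$, which $\mathrm{pr}$ maps bijectively onto $\mathsf Z$. The vector $\xi-\mathrm{pr}(\xi)$ is uniform on a complement of $\mathsf Z$. So the last component is a uniform table, whatever $\theta$ is. Knowing $\theta$, one recovers $\mathsf B$ from this single frame. One encoder per $\theta$ gives $|\Psi|\le2^{3m}$.

**The learner rarely hits.** Draw $\theta$ uniformly. Run the $N$ training episodes, then run the returned policy in a test episode until it completes its selection. Let $\mathcal E$ be the event that one of these $N+1$ selections hits or, in (b), that a tag repeats.

Compare with a reference system in which $\mathcal B_\theta$ is replaced by the space of all tables. By (4.1) and the descriptions above, the two transcripts, including states and costs, have the same law until $\mathcal E$ occurs. So $\mathcal E$ has the same probability in both.

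In the reference system the selections are independent of $\theta$, so each set $\{i:s_i=\theta_i\}$ is uniformly random. By Lemma 2(i),
$$\Pr(\mathcal E)\le2(N+1)(27/32)^m+(N+1)^22^{-m}\le0.21 .$$

**A miss is costly.** In the test episode the policy sees no costs. Since the initial bit $\sigma$ is uniform, the table is uniform on $\mathcal B_\theta$ and independent of $(i,s)$. Thus $i$ is independent of everything the policy sees, and $v$ is uniform when $s$ does not hit.

The probability that $\sigma_T=1$ equals the expected relative distance between $v$ and the codeword sent. Given a miss, this is at least $0.06$ by Lemma 2(ii). The average suboptimality over the family is therefore at least $0.79\cdot0.06/2>1/50$.

**Raw observations in (a).** Under fixed actions, the tables are independent and uniform on $\mathcal B_\theta$. All the spaces $\mathcal B_s$ have the same size, so maximum likelihood returns some $s$ for which $\mathcal B_s$ contains every observed table. If $\mathcal B_s\not\supseteq\mathcal B_\theta$, each table lies in $\mathcal B_s$ with probability at most $1/2$. A union bound over the $2^{3m}$ values of $s$ shows that, with probability at least $1-p$, the returned $s$ always yields a codeword. It then gives an optimal policy. ∎

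### 4.3 Representation bound

We turn to Theorem 2. Let $K$ be the least positive integer with $2^K>(1+K/\rho^2)^{Td}$. Then $Td\le K=O(Td\log(Td/\rho))$.

Algorithm 1 runs for at most $K$ rounds. Indeed, a round multiplies $\det(I+\hat M_t\hat M_t^\top/\rho^2)$ by at least $1+\|\Lambda_t\hat M_t^{k+1}\|_F^2$. So each round that does not return at least doubles the product of these $T$ determinants. Since $\|\hat M_t^j\|\le1$, the product after $k$ rounds is at most $(1+k/\rho^2)^{Td}$.

For large absolute constants $C_1$ and $C_2$, define
$$\iota=\log(|\Psi|/p)+Kd^3\log n,\qquad\eta=C_1\sqrt{\iota/n},\qquad\chi=\sqrt T\,\eta/\rho,$$
and choose $n$ so large that
$$C_2K\kappa\chi\le\rho.\tag{4.2}$$
Then $n\ge K\kappa/\rho$, and each of $\Phi_t$, $\mathcal Z_t$, $\mathbb L_k$ and $\mathbb F^{T+1}$ has log-cardinality $O(\iota)$.

Below, *with high probability* means with failure probability at most a small constant times $p/(KTA)$, conditionally on earlier data. Each round uses $O(TA)$ such events, so all of them hold together with probability at least $1-p$. We assume throughout that those of earlier rounds hold.

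**Lemma 3.** *With high probability, $\mathbb E\|\hat z_t-z_t\|^2\le\eta^2$ under $\pi^{k+1}$. Moreover, the averages of $\hat z_tg_t^{k+1}(\hat z_t)^\top$ and $\omega_t(\hat z_t)$ over the episodes of step 5 are within $\eta$ of their expectations.*

*Proof.* By Proposition 1, the regression function in step 4 is $z_t$, whatever the earlier rules are. Round each transition column to $\mathcal Q$. The KL divergence from the original law of an episode to the rounded law is at most $T\log(1+S/n)\le TS/n$.

The filter $\tilde b_t$ with rounded transitions and encoder $\psi^*$ is the exact posterior in the rounded system. Lemma 9 in the appendix, applied to $F_t\delta_{x_t}$, gives $\mathbb E\|F_t\tilde b_t-z_t\|^2\le2TS/n$. Hence $\tilde F_t\tilde b_t\in\Phi_t$ has squared error $O(TS/n)$, and Lemma 8 gives the first claim. The second is the bounded differences inequality for averages of vectors in the unit ball. ∎

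### 4.4 Decoupling from the distractor

Fix a round $k\ge1$ and a pair $(t,u)$. Let $\mathbb P$ be the law of the whole episode behind a $(t,u)$-sample, including $j$. Let $\mathbb P^\circ$ be its law when the action rules use the exact states $z_s$ in place of $\hat z_s$. Define
$$g=\delta_j\otimes g_t^j(z_t),\qquad M=k\,\mathbb E^\circ[z_tg^\top].$$

**Lemma 4.** *We have $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\chi^2/2$, $\ \mathbb E\|\hat g-g\|^2\le\chi^2$, and $\|\hat M_t-M\|\le4K\chi$.*

*Proof.* Condition on $j$. The two laws differ only in at most $T$ action rules. Since $\hat Q_s$ is $L$-Lipschitz, Lemmas 10 and 3 bound the contribution of each rule to the divergence by $\mathbb E\|\hat z_s-z_s\|^2/(2\rho^2)\le\eta^2/(2\rho^2)$. The chain rule gives the first claim. The second holds because $g_t^j$ is $1/\rho$-Lipschitz.

Now consider the $j$th block of $\hat M_t-M$. Passing from the average to the expectation costs $\eta$. Replacing $\hat z_t$ by $z_t$ costs $\eta+\eta/\rho$. Changing the law costs $\chi$, by Lemma 9. Each block therefore has norm at most $4\chi$. ∎

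Let $q$ be the law of $x_{t+1}$ under $\mathbb P^\circ$, and put $b(y)=\mathrm{Bayes}(q,\psi^*_{t+1}(y))$. Let $\Gamma$ have rows $k\,\mathbb E^\circ[g^\top\mid x_{t+1}=x]$, taken to be zero when $q_x=0$. Each row has norm at most $k$.

The next proposition is the core of the upper bound. It computes the backup at every point in the range of $M$, visited or not, as an average over frames.

**Proposition 2.** *We have*
$$\zeta(y):=\mathbb E^\circ[f\mid y]=F_{t+1}b(y),\qquad G(y):=k\,\mathbb E^\circ[fg^\top\mid y]=F_{t+1}\,\mathrm{diag}(b(y))\,\Gamma,$$
*and $P_{t,u}F_t^\dagger M=\mathrm{diag}(q)\Gamma$. For every regular $V$ and every $w\in\mathbb R^{kd}$,*
$$\mathcal P_{t,u}V(Mw)=\mathbb E^\circ\,V(G(y)w).\tag{4.3}$$

*Proof.* Under $\mathbb P^\circ$, the index $j$ and the states, signals, actions and costs are jointly independent of $\xi_{1:T}$. Hence $g$, $y$ and $f$ are independent given $x_{t+1}$, and $x_{t+1}$ has law $b(y)$ given $y$. This yields the formulas for $\zeta$ and $G$.

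By Proposition 1,
$$P_{t,u}F_t^\dagger M=k\,\mathbb E^\circ[P_{t,u}b_tg^\top]=k\,\mathbb E^\circ[\delta_{x_{t+1}}g^\top]=\mathrm{diag}(q)\Gamma.$$
So for a frame $y$ with signal $o$, we have $W_{t,u}(o)M=\langle q,\ell_{t+1}(o)\rangle\,G(y)$. The scalar factor is the density of $o$ under $\mathbb P^\circ$, and homogeneity gives (4.3). ∎

### 4.5 Latent model bound

**Lemma 5.** *With high probability, for all $(t,u)$, we have $\mathbb E\|\hat G(y)-G(y)\|_F\le\rho$, and the returned model has $\mathrm{fit}_{t,u}\le\rho$.*

*Proof.* We bound both quantities by $O(K\kappa\chi)$ and then use (4.2). Distances between functions are in $L^2(\mathbb P)$.

*First regression.* By Lemmas 4 and 9, $\mathbb E[f\mid y]$ is within $\chi$ of $\zeta$. In the $\mathbb P^\circ$-law of $(x_{t+1},y,f)$, replace the marginal $q$ by its rounding $\tilde q$. This raises the divergence from $\mathbb P$ by at most $S/n$. By Lemma 9 again, $\mathbb E[f\mid y]$ is within $O(\chi)$ of $\tilde F_{t+1}\mathrm{Bayes}(\tilde q,\psi^*_{t+1}(\cdot))\in\mathcal Z_{t+1}$. Lemma 8 shows that $\hat\zeta$ is within $O(\chi)$ of $\zeta$.

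*Second regression.* By Lemmas 4 and 9, $\mathbb E[f\hat g^\top\mid y]$ is within $2\chi$ of $G/k$. By Proposition 2, $G/k=\mathcal T^*\zeta$, where
$$\mathcal T^*v=F_{t+1}\,\mathrm{diag}(F_{t+1}^\dagger v)\,\Gamma/k .$$
By (2.3), $\mathcal T^*$ has norm at most $\kappa$. Since $\|G/k\|_F\le1$, the nearest element of $\mathbb L_k$ gives a predictor within $O(\kappa\chi)$ of $G/k$. Lemma 8 yields $\mathbb E\|\hat G-G\|_F=O(K\kappa\chi)$.

*A candidate with small fit.* Put $\hat q=\frac1n\sum_ib(y^{(i)})$ and note that $\mathbb E^\circ b(y)=q$. Hoeffding's inequality, with a union bound over $2^S$ sign vectors, and Lemma 9 give
$$\|\hat q-q\|_1=O(\chi),\qquad\frac1n\sum_i\|\hat G(y^{(i)})-G(y^{(i)})\|_F=O(K\kappa\chi).$$
Take $D_i=\mathrm{diag}\big(b(y^{(i)})/(n\hat q)\big)P_{t,u}$, with entrywise division and $0/0=0$. This choice is feasible because $\sum_iD_i\le P_{t,u}$ entrywise.

Let $\|w\|\le1$ and $v=F_t^\dagger Mw=k\,\mathbb E^\circ[b_t\langle g,w\rangle]$. Then $\|v\|_1\le K$ and $Mw=F_tv$. Since $P_{t,u}v=\mathrm{diag}(q)\Gamma w$,
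$$\sum_i\Big\|F_{t+1}D_iv-\tfrac1nG(y^{(i)})w\Big\|\le K\sum_{x:\hat q_x>0}\hat q_x\Big|\frac{q_x}{\hat q_x}-1\Big|=O(K\chi).$$

It remains to pass to the grid and to $\hat M_t$. Let $\tilde v=\tilde F_t^\dagger\hat M_tw$. Then
$$\tilde v-v=\tilde F_t^\dagger\big((\hat M_t-M)w+(F_t-\tilde F_t)v\big),$$
so $\|\tilde v-v\|_1=O(K\kappa\chi)$ by Lemma 4. Also,
$$\sum_i\|\tilde F_{t+1}D_i\tilde v-F_{t+1}D_iv\|\le\|\tilde v-v\|_1+K/n.$$
Together these bounds show that the candidate indexed by $(\tilde F_t)_t$ has fit $O(K\kappa\chi)$ at every $(t,u)$. The returned candidate does at least as well. ∎

For $z\in\mathbb R^d$, put $w(z)=\hat M_t^\top\Lambda_t^2z$. For an $a$-regular $V$, call $(V,z)$ *typical* at $(t,u)$ if
$$\Big|\frac1n\sum_iV\big(\hat G(y^{(i)})w(z)\big)-\mathbb E\,V\big(\hat G(y)w(z)\big)\Big|\le a\,\omega_t(z).$$

**Lemma 6.** *On the event of Lemma 5, every typical pair satisfies*
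$$|\hat{\mathcal P}_{t,u}V(z)-\mathcal P_{t,u}V(z)|\le5\kappa a\,\omega_t(z).\tag{4.4}$$

*Proof.* Write $w=w(z)$ and $\omega=\omega_t(z)$. Since $\|\hat M_t^\top\Lambda_t\|\le1$, we have $\|w\|\le\omega/\rho$. Since $z-\hat M_tw=\rho^2\Lambda_t^2z$, we have $\|z-\hat M_tw\|\le\omega$. Lemma 4 and (4.2) then give $\|z-Mw\|\le2\omega$.

We pass from $\hat{\mathcal P}_{t,u}V(z)$ to $\mathcal P_{t,u}V(z)$ through the following quantities.

| Next quantity | Change at most | Reason |
|---|---|---|
| $\hat{\mathcal P}_{t,u}V(\hat M_tw)$ | $\kappa a\omega$ | Lemma 1 |
| $\frac1n\sum_iV(\hat G(y^{(i)})w)$ | $a\omega$ | $\mathrm{fit}_{t,u}\le\rho$ and homogeneity |
| $\mathbb E\,V(\hat G(y)w)$ | $a\omega$ | typicality |
| $\mathbb E\,V(G(y)w)$ | $a\omega$ | Lemma 5 |
| $\mathbb E^\circ V(G(y)w)=\mathcal P_{t,u}V(Mw)$ | $aK\chi\omega/\rho\le a\omega$ | Lemmas 4 and 9, and (4.3) |
| $\mathcal P_{t,u}V(z)$ | $2\kappa a\omega$ | Lemma 1 |

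The total is $(3\kappa+4)a\omega\le5\kappa a\omega$. ∎

We do not need typicality uniformly over all regular functions. Two families of pairs suffice. Let $\mathcal N_0=\{z_0\}$ and $\mathcal N_{t+1}=\{\hat W_{t,u,i}z:z\in\mathcal N_t,\ u\in[A],\ i\in[n]\}$ be the levels of the model's planning tree.

**Lemma 7.** *With high probability, the following hold for all $t<T$.*

*(i) For every $z\in\mathcal N_t$ and every $u$, the pair $(V^*_{t+1},z)$ is typical with $a=4\kappa TA$.*

*(ii) Under every policy, with probability at least $1-\rho$, the pair $(\hat V_{t+1},z_t)$ is typical for all $u$ with $a=L$.*

*Proof.* Condition on earlier rounds and on the first two batches of this round. The summands in the definition of typicality are bounded by $aK\omega_t(z)/\rho$. By Hoeffding's inequality, a pair that is independent of the third batch at $(t,u)$ is atypical with probability at most
$$p_0=2\exp\big(-n\rho^2/(2K^2)\big).$$

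Fix a sequence in $\mathbb F^{T+1}$ and consider its candidate. Its set $\mathcal N_t$ depends only on third batches at steps before $t$. Its function $\hat V_{t+1}$ depends only on those at steps after $t$. Both are independent of the batch at $(t,u)$. So (i) fails at $(t,u)$ with probability at most $(An)^Tp_0$.

For (ii), let $\mu_t$ be the law of $z_t$ under uniformly random actions. Let $\mathcal A_{t,u}$ be the set of $z$ for which $(\hat V_{t+1},z)$ is atypical. By Fubini's theorem and Markov's inequality, $\mu_t(\mathcal A_{t,u})\le\rho A^{-T-1}$ except with probability $p_0A^{T+1}/\rho$. Under any policy, the law of $z_t$ is at most $A^T\mu_t$. Summing over $u$ gives (ii).

A union bound over all candidates, $t$ and $u$ leaves failure probability $e^{O(\iota)}p_0$. By (4.2), $n\rho^2/K^2\ge C_2^2\iota$, so this is small enough. ∎

In round $k=0$ we have $\hat{\mathcal P}=0$ and $\omega_t(z)=\|z\|$. There, (4.4) holds for all pairs by Lemma 1.

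### 4.6 Proof of Theorem 2

Consider the round that returns $\hat\pi=\pi^{k+1}$, on the event that all the lemmas hold.

**Optimism.** We claim that $\hat V_t\le V_t^*$ on $\mathcal N_t$. The two functions agree at $t=T$. Suppose the claim holds at $t+1$. For $z\in\mathcal N_t$, Lemmas 6 and 7(i) give
$$\hat{\mathcal P}_{t,u}\hat V_{t+1}(z)\le\hat{\mathcal P}_{t,u}V^*_{t+1}(z)\le\mathcal P_{t,u}V^*_{t+1}(z)+\beta\omega_t(z).$$
Hence $\hat Q_t(z,u)\le Q_t^*(z,u)$, which proves the claim. In particular, $\hat V_0(z_0)\le J^*$.

**The returned policy collects little bonus.** Every vector $v$ satisfies $\|v\|\le\langle v,\Pi v\rangle+1/4$. By the stopping rule, the average of $\|\Lambda_t\hat z_t\|$ in step 5 is therefore at most
$$\mathrm{tr}(\Lambda_t\hat M_t^{k+1})+\tfrac14\le\sqrt d+\tfrac14 .$$
Since $\omega_t$ is $1$-Lipschitz, Lemma 3 gives
$$\mathbb E^{\hat\pi}\omega_t(z_t)\le\rho(\sqrt d+\tfrac14)+2\eta\le2\rho\sqrt d.$$

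**Suboptimality.** Proposition 1 and telescoping yield
$$
J(\hat\pi)-\hat V_0(z_0)=\sum_{t\le T}\mathbb E^{\hat\pi}\big[\hat Q_t(z_t,u_t)-\hat V_t(z_t)\big]+\sum_{t<T}\mathbb E^{\hat\pi}\big[\beta\omega_t(z_t)+(\mathcal P_{t,u_t}-\hat{\mathcal P}_{t,u_t})\hat V_{t+1}(z_t)\big].
$$
Replacing $z_t$ by $\hat z_t$ and using Lemma 10 bounds each term of the first sum by $2L\eta+L\rho\log A$.

In the second sum, the backup error is at most $5\kappa L\omega_t(z_t)$ at typical pairs. It is always at most $2\kappa L$, by Lemma 1 and $\|z_t\|\le1$. By Lemma 7(ii), each term is at most $2(\beta+5\kappa L)\rho\sqrt d+2\kappa L\rho$.

Since $\beta\le L$ and $\log A\le\sqrt d$, optimism now gives
$$J(\hat\pi)-J^*=O(T\kappa L\sqrt d\,\rho).$$
Take $\rho$ to be a small constant times $\varepsilon/(\kappa^4T^3A\sqrt d)$, and take the least $n$ satisfying (4.2). The suboptimality is then at most $\varepsilon$. The number of episodes is at most
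$$K(3TA+T+1)\,n=\widetilde O\Big(T^{17}A^5d^5\kappa^{18}\,\varepsilon^{-4}\big(Td^4+\log(|\Psi|/p)\big)\Big).\qquad∎$$

## 5 Concluding remarks

Outside LQG, a representation can be sufficient for optimal control and still discard information without which learning takes exponentially longer. Predicting observations is not needed to repair this. Under cost observability, it is enough to use the costs to learn the filter's single-frame encoder, even among arbitrary exogenous distractors.

Theorem 2 is a statistical result. It searches over $\Psi$ only through least squares, but fitting and planning in the latent model are not computationally efficient. POMDP planning is already PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). We have not optimized the polynomial, and we do not know whether $\varepsilon^{-4}$ can be improved to $\varepsilon^{-2}$. A guarantee for continuous hidden states that contains both Theorem 2 and the LQG case also remains open.

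## Appendix

**Lemma 8.** *Let $Y$ and the members of a finite class $\mathcal H$ take values in a Euclidean unit ball, and let $\mu(X)=\mathbb E[Y\mid X]$. With probability at least $1-p$, the least-squares fit $\hat h\in\mathcal H$ on $n$ independent samples satisfies*
$$\mathbb E\|\hat h-\mu\|^2\le3\min_{h\in\mathcal H}\mathbb E\|h-\mu\|^2+O\big(\log(2|\mathcal H|/p)/n\big).$$

*Proof.* Let $Z_h=\|h-Y\|^2-\|\mu-Y\|^2=\langle h-\mu,\ h+\mu-2Y\rangle$. Then $|Z_h|\le8$, $\mathbb EZ_h=\mathbb E\|h-\mu\|^2$ and $\mathbb EZ_h^2\le16\,\mathbb EZ_h$. By Bernstein's inequality and a union bound, every empirical mean of $Z_h$ differs from $\mathbb EZ_h$ by at most $\frac12\mathbb EZ_h+O(\log(2|\mathcal H|/p)/n)$. The claim follows because $\hat h$ minimizes the empirical mean. ∎

**Lemma 9.** *If $\|Y\|\le1$, then for any two laws $\mathbb P$ and $\mathbb Q$,*
$$\mathbb E_{\mathbb P}\big\|\mathbb E_{\mathbb P}[Y\mid X]-\mathbb E_{\mathbb Q}[Y\mid X]\big\|^2\le2\,\mathrm{KL}(\mathbb P\|\mathbb Q).$$
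*This includes the case of constant $X$.*

*Proof.* The conditional means differ by at most twice the total variation distance between the conditional laws. Apply Pinsker's inequality, average over $X$, and use the chain rule. ∎

**Lemma 10.** *For $a,a'\in\mathbb R^A$,*
$$\langle\mathrm{sm}(a),a\rangle\le\min_ua_u+\log A,\qquad\mathrm{KL}\big(\mathrm{sm}(a)\,\|\,\mathrm{sm}(a')\big)\le\tfrac12\|a-a'\|_\infty^2.$$

*Proof.* The distribution $\mathrm{sm}(a)$ minimizes $\langle\nu,a\rangle$ minus the entropy of $\nu$, which gives the first bound. Let $X=a_u-a'_u$ with $u\sim\mathrm{sm}(a)$. The divergence equals $\log\mathbb Ee^{X-\mathbb EX}$, and Hoeffding's lemma gives the second bound. ∎
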